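# What cross-validation finds when the response is split: a universal bandwidth law in functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferraty, Martínez-Calvo and Vieu search for hidden structure in regression by dividing the sample into classes, giving each class its own bandwidth, and cross-validating. Their method allows the classes to depend on the response, but their theory does not. This paper determines what the method selects in that case. For positive responses, and under smoothness and identifiability conditions, it always selects the same thing: on local averages, the bandwidth attached to a response $y$ becomes proportional to $y^{-1/\kappa}$, where $\kappa$ is the order of the smoothing bias. The limit depends neither on the regression operator nor on the noise. For curves on a manifold $\kappa=2$, so cross-validation finds a square root law which needs no pilot estimate. For a class of infinite dimensional designs with small ball exponent $\alpha$, one has $\kappa=2+\alpha$. Following this law is necessary for a split to improve the rate of the standard kernel estimate. In dimension $d$, it is also shown that $N$ classes yield the rate $n^{-4N/(4N+d)}$, and that this exponent is sharp.

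**Key Words:** Functional data; Cross-validation; Hidden structure detection; Square root law; Bias reduction.

## 1 INTRODUCTION

Consider the model $Y=r(X)+\epsilon$, where $X$ takes values in a separable Hilbert space $\mathcal H$ and $\mathbb E(\epsilon|X)=0$. Ferraty, Martínez-Calvo and Vieu (n.d.), hereafter FMV, study an estimate of $r$ in which a *structural function* $\Psi(X,Y)$ assigns each observation to a class with its own bandwidth. A split which lowers the cross-validation score is taken as evidence of structure. Their theorems concern functions of $X$ alone and classes separated by a gap, in which case the estimate is an ordinary kernel estimate on each class.

The question here is what this procedure detects when $\Psi$ depends on the response. One might expect the selected bandwidths to show which levels of the response carry the rough part of the regression. Theorem 5.2 shows that they converge instead to a fixed power of the response. For example, let $X$ lie on a manifold and let $Y$ take two values $0<a<b$, with smooth, positive and nonconstant conditional probabilities. Then the two cross-validated bandwidths satisfy
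$$\hat h_a/\hat h_b\longrightarrow\sqrt{b/a}\qquad a.s.$$
Their ratio reveals only how the labels were coded. Nevertheless, the split improves the rate of convergence.

The closest earlier idea is the square root law of Abramson (1982) in density estimation. Regression versions were studied by Hall (1990) and Nakarmi et al. (2021). There the bandwidth depends on unknown functions, which have to be estimated first. The last paper obtains a bias of order $h^4$ on the line, with six derivatives of the regression function. Here the observed response takes the place of the pilot estimate. Cheng and Hall (2002) let the bandwidth depend on residuals in order to reduce the variance by a constant factor. Hall and Kang (2005) cancel the bias of a classifier at one crossing point by means of two bandwidths, whose ratio depends on the unknown densities.

Signed combinations of estimates with several bandwidths are a classical way of reducing bias (Schucany and Sommers 1977; Birke and Greger 2025 for functional data), and their weights are used in the proof of Theorem 4.3. What appears to be new is that a partition of the response axis produces bias reduction of any order, that the leading bias can be removed in only one way, and that cross-validation is therefore driven to a universal limit.

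Sections 2 and 3 give the method and the assumptions. Section 4 studies deterministic splits and Section 5 the cross-validated one. Proofs are in Sections 6 and 7.

## 2 THE METHODOLOGY

### 2.1 Kernel estimates split on the response

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Denote by $\mu$ and $Q$ the laws of $X$ and $Y$, and by $\mathcal C$ and $\mathcal Y$ their supports. Bandwidths range over an interval $I_n=[\underline h_n,\bar h_n]$.

When $\Psi$ depends only on $y$, a split consists of a partition $E_1,\dots,E_N$ of $\mathcal Y$ and bandwidths $h_1,\dots,h_N$. It is encoded by the function $H$ which equals $h_s$ on $E_s$. Accordingly, a *profile* is any measurable $H:\mathcal Y\to I_n$ taking at most $n$ values. With $0/0=0$, the estimate (2.1) of FMV is
$$\hat r_H(x)=\sum_{i=1}^nY_i\,w_i(x,H(Y_i)),\qquad w_i(x,h)=\frac{K(\|X_i-x\|/h)}{\sum_lK(\|X_l-x\|/h)}.$$
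A constant profile gives the standard kernel estimate.

### 2.2 The cross-validation criterion

Let $\hat r_H^{(-j)}$ be computed without the $j$th observation, and put
$$\mathrm{CV}(H)=\frac1n\sum_{j=1}^n\big(Y_j-\hat r_H^{(-j)}(X_j)\big)^2,\qquad \mathrm{MISE}(H)=\mathbb E\int(\hat r_H-r)^2d\mu .$$
Let $\hat H_n$ minimize CV over a deterministic family $\Theta_n$ of profiles. As in FMV, $\mathrm{MISE}(\hat H_n)$ is the function MISE evaluated at $\hat H_n$.

## 3 NOTATIONS AND ASSUMPTIONS

### 3.1 The general setting

The letters $c,C$ denote positive constants which may change from line to line. The symbol $\asymp$ means equality up to such constants, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Write $\varphi_x(h)=\mathbb P(\|X-x\|\le h)$, and $\phi=\varphi_{x_0}$ for a fixed $x_0\in\mathcal C$.

**(H.1)** $\mathcal C$ is compact, connected and not a single point, and $\varphi_x(h)\asymp\phi(h)$ uniformly in $x\in\mathcal C$ and $h>0$.

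**(H.2)** $K$ is continuous and positive on $[0,1]$, and zero elsewhere.

**(H.3)** $\mathcal Y$ is compact, has at least two points, and does not contain $0$. Given $X=x$, $Y$ has a density $f_y(x)$ with respect to $Q$. This density is positive and continuous on $\mathcal Y\times\mathcal C$, and Lipschitz in $x$ uniformly in $y$.

**(H.4)** $n\phi(\underline h_n)/\log n\to\infty$, $\ \phi(\bar h_n)\log^3n\to0$ and $\bar h_n^2\log n\to0$.

Define
$$k_h(x,z)=\frac{K(\|z-x\|/h)}{\mathbb EK(\|X-x\|/h)},\qquad A_hg(x)=\int k_h(x,z)g(z)\,\mu(dz).$$
For a given $\kappa>0$, let $h_n^*=\inf\{h>0:n\phi(h)h^{2\kappa}\ge1\}$ and $\rho_n=(h_n^*)^{2\kappa}$. Since $\phi$ is nondecreasing and right continuous,
$$h^{2\kappa}+\frac1{n\phi(h)}\ge\rho_n\quad\text{for all }h>0,\qquad\frac1{n\phi(h_n^*)}\le\rho_n.\tag{3.1}$$
The next assumptions say that the bias has order $\kappa$ and that its leading terms satisfy no accidental linear relation.

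**(H.5)** As $h\to0$, $h^{-\kappa}(A_hf_y-f_y)(x)$ converges uniformly on $\mathcal Y\times\mathcal C$ to a continuous function $\ell_y(x)$. Moreover, $\underline h_n\le h_n^*$ for large $n$, and $\bar h_n/h_n^*\to\infty$.

**(H.6)** A finite signed measure $\nu$ on $\mathcal Y$ with $\int\ell_y\,\nu(dy)\equiv0$ is a multiple of $Q$.

The measure $Q$ must be allowed in (H.6). Indeed $\int f_y\,Q(dy)\equiv1$ and $A_h1=1$, so that
$$\int\ell_y\,Q(dy)\equiv0.\tag{3.2}$$
This identity holds for every distribution, and it is the source of the universal law.

### 3.2 Two particular scenarios

Let $\mathcal M\subset\mathcal H$ be a compact connected smooth submanifold without boundary, of dimension $d\ge1$. Let $U$ have a smooth positive density $p$ on $\mathcal M$. Both scenarios include (H.2) and (H.3).

*Scenario A.* Take $X=U$, $\kappa=2$ and $I_n=[(n^{-1}\log^2n)^{1/d},(\log n)^{-4}]$.

*Scenario B.* Fix $0<\alpha<2$, put $\gamma=1+2/\alpha$, and take
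$$X=U+W,\qquad W=\tfrac12\sum_{j\ge1}j^{-\gamma/2}\,\Xi_j.$$
The $\Xi_j$ are independent of each other and of $(U,Y)$. They are uniform on the unit spheres of mutually orthogonal three dimensional subspaces, all orthogonal to $\mathcal M$. Thus the informative curve is observed with an infinite dimensional perturbation. Take $\kappa=2+\alpha$ and $I_n=[h_n^*,(\log n)^{-\zeta}]$, where $1/2<\zeta<1/\alpha$.

In both scenarios $f_y$ and $r$ are functions on $\mathcal M$. Call the model *complete* if no nonzero finite signed measure satisfies $\int f_y\,\nu(dy)\equiv0$. For a two-valued response, this only means that $r$ is not constant. A Gaussian regression truncated to $[a,b]$, with a smooth nonconstant location parameter, is complete by uniqueness of Laplace transforms.

**Proposition 3.1.** *Both scenarios satisfy (H.1) and (H.4).*

- *In Scenario A, $\phi(h)\asymp h^d$ as $h\to0$, and $\rho_n\asymp n^{-4/(4+d)}$.*
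- *In Scenario B, $-\log\phi(h)\sim ch^{-\alpha}$ as $h\to0$, and $\rho_n\asymp(\log n)^{-2-4/\alpha}$.*

*If $y\mapsto f_y$ is continuous into $C^2(\mathcal M)$, then (H.5) holds. If the model is also complete, then (H.6) holds.*

## 4 MEAN SQUARE CONVERGENCE OF THE SPLIT ESTIMATE

For a profile $H$, set
$$B_H=\int y\,(A_{H(y)}f_y-f_y)\,Q(dy),\qquad V_H=\int\frac{Q(dy)}{n\phi(H(y))},$$
$$v_H(x)=\frac1n\,\mathbb E\,\mathrm{Var}\big(Yk_{H(Y)}(x,X)\,\big|\,X\big),\qquad R_H=\int(B_H^2+v_H)\,d\mu .$$

**Theorem 4.1.** *Under (H.1)–(H.4), uniformly over all profiles,*
$$\mathrm{MISE}(H)=(1+o(1))R_H\asymp\|B_H\|_\mu^2+V_H.$$

The leading part of $B_H$ is $\int yH(y)^\kappa\ell_y\,Q(dy)$. By (3.2), it vanishes when $yH(y)^\kappa$ is constant. The next theorem shows that there is no other way to improve the rate.

**Theorem 4.2.** *Assume (H.1)–(H.6).*

*(i) For constant profiles, $\inf_{h\in I_n}\mathrm{MISE}(h)\asymp\rho_n$.*

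*(ii) Let $Y>0$, $b=\max\mathcal Y$ and $\Lambda\ge2$. If $H_n(y)/h_n^*\to\Lambda(b/y)^{1/\kappa}$ uniformly, then $\limsup\mathrm{MISE}(H_n)/\rho_n\le C/\Lambda$, where $C$ does not depend on $\Lambda$.*

*(iii) If $\mathrm{MISE}(H_n)=o(\rho_n)$ along a subsequence, then $Y$ has constant sign and, along that subsequence,*
$$\frac{H_n(y)^\kappa\,Q(dy)}{\int H_n^\kappa\,dQ}\longrightarrow\frac{y^{-1}Q(dy)}{\mathbb E(1/Y)}\qquad\text{weakly}.\tag{4.1}$$

The size of the gain can be determined in the two scenarios. For $0<a<b$, consider the following condition.

**(L)** $\mathcal Y=[a,b]$, and $Y$ has a conditional Lebesgue density $\tilde f(y|x)$ which is Lipschitz in $y$, uniformly in $x$.

**Theorem 4.3.** *Let $\mathcal Y\subset[a,b]\subset(0,\infty)$, and fix $N\ge2$.*

*(i) In Scenario A, let the $f_y$ be bounded in $C^4(\mathcal M)$. Divide $[a,b]$ into $n$ equal cells, and let $[y]$ be the left endpoint of the cell containing $y$. Then $H(y)=n^{-1/(8+d)}[y]^{-1/2}$ has $\mathrm{MISE}(H)=O(n^{-8/(8+d)})$.*

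*(ii) There is a partition of $[a,b]$ into $N$ classes, depending only on $(a,b,N,n)$, with the following property. In Scenario A, if (L) holds and $r\in C^\beta(\mathcal M)$ for an integer $2\le\beta\le2N$, then suitable bandwidths on these classes give*
$$\mathrm{MISE}(H)=O\big(n^{-2\beta/(2\beta+d)}\big).$$

*(iii) For every $\mathcal M$, $p$ and $K$ in Scenario A, there is a smooth conditional density satisfying (H.3) and (L) such that, for large $n$, every profile with at most $N$ values has*
$$\mathrm{MISE}(H)\ge c\,n^{-4N/(4N+d)}.$$

*(iv) In Scenario B, if (L) holds and $r\in C^4(\mathcal M)$, then some profile with two values has $\mathrm{MISE}(H)=O(\rho_n^2)$.*

## 5 ASYMPTOTIC STUDY OF THE CROSS-VALIDATED SPLIT

### 5.1 Technical assumptions

**(H.7)** $\mathrm{card}(\Theta_n)\le n^C$.

**(H.8)** For every continuous nonincreasing $G:\mathcal Y\to(1,\infty)$, there are $H_n\in\Theta_n$ such that $H_n/h_n^*\to G$ uniformly.

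Ordinary grids satisfy both conditions. Take $N_n\to\infty$ with $N_n\log N_n=O(\log n)$, and cut the range of $Y$ into $N_n$ equal intervals. Give the $s$th interval the bandwidth $2^{-k}(1+1/N_n)^{j_s}$, where $1\le k\le n$ and $0\le j_s\le N_n^2$ are integers. Retain the profiles with values in $I_n$, or only the monotone ones among them.

### 5.2 Asymptotic optimality

The first result is an optimality statement in the sense of Härdle and Marron (1985) and FMV, now for splits on the response. It requires no gap between classes and no lower bound on their probabilities, and their number may grow with $n$.

**Theorem 5.1.** *Under (H.1)–(H.4) and (H.7), with $\hat\sigma_\epsilon^2=n^{-1}\sum_j\epsilon_j^2$, almost surely*
$$\max_{H\in\Theta_n}\left|\frac{\mathrm{CV}(H)-\hat\sigma_\epsilon^2}{\mathrm{MISE}(H)}-1\right|\to0,\qquad\frac{\mathrm{MISE}(\hat H_n)}{\min_{H\in\Theta_n}\mathrm{MISE}(H)}\to1.$$

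In particular, cross-validation attains each upper bound of Theorem 4.3 whenever $\Theta_n$ contains the corresponding profile.

### 5.3 The universal law

The following theorem is the main result.

**Theorem 5.2.** *Assume (H.1)–(H.8) and $Y>0$. The following statements hold almost surely.*

*(i) $\mathrm{MISE}(\hat H_n)\big/\inf_{h\in I_n}\mathrm{MISE}(h)\to0$.*

*(ii) The selected profiles $\hat H_n$ satisfy (4.1).*

*(iii) If $\mathcal Y$ is finite, or if all profiles in $\Theta_n$ are monotone, then*
$$\frac{\hat H_n(y)^\kappa}{\int\hat H_n^\kappa\,dQ}\longrightarrow\frac{1}{y\,\mathbb E(1/Y)}\qquad\text{in }L^1(Q).$$
*For finite $\mathcal Y$, this gives $\hat H_n(y)/\hat H_n(y')\to(y'/y)^{1/\kappa}$ for all $y,y'\in\mathcal Y$.*

*(iv) If $Q$ has no atoms, the least number of intervals into which the response axis must be cut to make $\hat H_n$ constant on each tends to infinity.*

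**Remark 5.1.** By (i), a nontrivial split is eventually selected however homogeneous the model is. By (ii), its shape is determined by the origin of the response scale: adding $c>0$ to all responses changes it to $(y+c)^{-1/\kappa}$. A fall in the CV score obtained by splitting the response is therefore not in itself evidence of hidden structure.

**Remark 5.2.** When $Y$ takes both signs, Theorem 4.2(iii) shows that no profile improves the order $\rho_n$. Responses which are unbounded, or whose support contains zero, are not covered here. Neither are designs which violate the uniform small ball condition, a restriction shared with FMV.

## 6 PROOFS OF RESULTS OF SECTIONS 3 AND 4

A bound is said to hold *with high probability* if, for each $q>0$, its constants and $o(1)$ terms can be chosen so that it fails with probability $O(n^{-q})$, uniformly in $x$ and $H$. Polynomially many such bounds hold simultaneously with high probability.

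For a profile with classes $E_s$, write $r_s=\int_{E_s}yf_y\,Q(dy)$. Then
$$r=\sum_sr_s,\qquad B_H=\sum_s(A_{h_s}r_s-r_s).\tag{6.1}$$

### 6.1 Proof of Proposition 3.1

Write $x=u+w$ and $D=\|W-w\|^2$, with $W=w=0$ in Scenario A. On the unit sphere of $\mathbb R^3$, the squared distance from a fixed point to a uniform point is uniform on $[0,4]$. Hence, in Scenario B, $D$ is distributed as $\sum_jj^{-\gamma}Z_j$ with independent $Z_j$ uniform on $[0,1]$, whatever $w$ is. Let $F$ be the distribution function of $D$, and put
$$\chi_h(s)=\mathbb EK\big(h^{-1}\sqrt{s^2+D}\big),\qquad m_k(h)=\frac{\int_0^h\chi_h(s)s^{d-1+2k}ds}{\int_0^h\chi_h(s)s^{d-1}ds}.$$
For small $h$, Lemma 6.3 gives, uniformly in $x$,
$$\varphi_x(h)\asymp\int_0^hF(h^2-s^2)s^{d-1}ds.\tag{6.2}$$
This proves (H.1), since for the remaining $h$ all the probabilities are bounded away from zero. The same lemma gives
$$A_hg-g=m_1(h)(Lg+o(1)),\qquad Lg=\frac{\mathrm{div}(p^2\nabla g)}{2d\,p^2},\tag{6.3}$$
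uniformly in $x$ and over compact subsets of $C^2(\mathcal M)$. Since $m_1^2\le m_2$, it also gives
$$A_hg-g=m_1(h)Lg+O(m_2(h))\qquad\text{for }g\in C^4(\mathcal M).\tag{6.4}$$

It will be shown that, in both scenarios,
$$m_k(h)\sim c_kh^{k\kappa},\qquad c_k>0.\tag{6.5}$$
In Scenario A, both (6.5) and $\phi(h)\asymp h^d$ follow by scaling.

In Scenario B, put $G_0(z)=\log\{z/(1-e^{-z})\}$. Comparison of the sum with an integral gives, as $z\to\infty$,
$$-\log\mathbb Ee^{-zD}=\sum_jG_0(zj^{-\gamma})\sim z^{1/\gamma}\int_0^\infty G_0(v^{-\gamma})\,dv.$$
By de Bruijn's Tauberian theorem (Bingham et al. 1987, Theorem 4.12.9), a relation $-\log\mathbb Ee^{-zD}\sim cz^{1/\gamma}$ with $\gamma>1$ implies $-\log F(t)\sim c't^{-1/(\gamma-1)}$ as $t\downarrow0$. Here $1/(\gamma-1)=\alpha/2$.

The function $\psi=-\log F$ is convex. Indeed, finite sums of independent uniform variables have log-concave distribution functions (Prékopa 1973), and this property passes to the limit. Comparing the left derivative of $\psi$ with difference quotients gives $-\psi'(t)\sim ct^{-1-\alpha/2}$.

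Put $\vartheta=-\psi'(h^2)\sim ch^{-2-\alpha}$. Convexity and $\vartheta h^2\to\infty$ imply, for each $v\ge0$,
$$\frac{F(h^2-v^2/\vartheta)}{F(h^2)}\le e^{-v^2},\qquad\frac{F(h^2-v^2/\vartheta)}{F(h^2)}\to e^{-v^2}.$$
Also $F((1-\delta)h^2)=o(F(h^2))$ for each $\delta\in(0,1)$. Therefore $\chi_h(v/\sqrt\vartheta)/F(h^2)$ is bounded by $Ce^{-v^2}$ and converges to $K(1)e^{-v^2}$. Dominated convergence proves (6.5), and (6.2) gives $\phi(h)\asymp\vartheta^{-d/2}F(h^2)$. Hence $-\log\phi(h)\sim ch^{-\alpha}$ and $h_n^*\sim(c/\log n)^{1/\alpha}$.

The orders of $\rho_n$ and the conditions on $I_n$ follow in both scenarios. Relations (6.3) and (6.5) give (H.5), with $\ell_y=c_1Lf_y$.

Finally, suppose that $\int\ell_y\,d\nu\equiv0$. Then $g=\int f_y\,d\nu$ satisfies $Lg=0$, and integration by parts gives $\int_{\mathcal M}p^2|\nabla g|^2=0$. So $g$ is a constant $g_0$, and completeness yields $\nu-g_0Q=0$. □

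### 6.2 Proof of Theorem 4.1

By Lemmas 6.1 and 6.2, the conditional mean squared error at $x$, given the design, satisfies with high probability
$$\hat B(x)^2+\hat v(x)=(1+o(1))\big(B_H(x)^2+v_H(x)\big).\tag{6.6}$$
One always has $|\hat r_H|\le Cn$, whereas $R_H\ge cV_H\ge c/n$. Taking $q=4$, the exceptional event contributes $o(R_H)$. Integration in $x$ and Lemma 6.1 finish the proof. □

### 6.3 Proof of Theorem 4.2

Put $\tau_H=\int H^\kappa dQ$. By (H.5), uniformly over profiles and on $\mathcal C$,
$$B_H=\int yH(y)^\kappa\ell_y\,Q(dy)+o(\tau_H).\tag{6.7}$$

*Proof of item (i).* The measure $yQ(dy)$ is not a multiple of $Q$. By (H.6), the continuous function $\int y\ell_y\,dQ$ does not vanish identically on the support of $\mu$. Thus $\mathrm{MISE}(h)\asymp h^{2\kappa}+1/(n\phi(h))$, and (3.1) applies.

*Proof of item (ii).* Here $yH_n(y)^\kappa=(h_n^*)^\kappa(b\Lambda^\kappa+o(1))$. By (3.2) and (6.7), $\|B_{H_n}\|_\mu^2=o(\rho_n)$.

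For the variance, let $t\ge1$ and $th\le\max_{z\in\mathcal C}\|z-x_0\|$. By connectedness, $\mathcal C$ contains a point at distance $3kh$ from $x_0$ for each integer $0\le k\le(t-1)/3$. The balls of radius $h$ around these points are disjoint and lie in the ball of radius $th$ around $x_0$. So (H.1) gives $\phi(th)\ge ct\phi(h)$. Eventually $H_n\ge\Lambda h_n^*/2$, and hence $V_{H_n}\le C\rho_n/\Lambda$.

*Proof of item (iii).* Write $\tau_n=\tau_{H_n}$ and $V_n=V_{H_n}$. By Markov's inequality, each of the sets
$$\{H_n^\kappa>3\tau_n\},\qquad\{1/(n\phi(H_n))>3V_n\}$$
has $Q$-measure at most $1/3$. Applying (3.1) to $h=H_n(y)$, for some $y$ outside both sets, gives $\rho_n\le9\tau_n^2+3V_n$.

By Theorem 4.1, $V_n$ and $\|B_{H_n}\|_\mu^2$ are $o(\rho_n)$. Consequently $\rho_n=O(\tau_n^2)$ and $\|B_{H_n}\|_\mu=o(\tau_n)$.

Let $\nu$ be a weak limit point of the probability measures $H_n^\kappa Q/\tau_n$ on the compact set $\mathcal Y$. By (6.7), $\int y\ell_y(x)\,\nu(dy)=0$ for $\mu$-almost every $x$, and by continuity for every $x\in\mathcal C$. By (H.6), $y\,\nu(dy)$ is a multiple of $Q$. Since $\nu$ is a probability measure and $0\notin\mathcal Y$, the sign of $Y$ is constant and $\nu$ is the right side of (4.1). All limit points thus coincide. □

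### 6.4 Proof of Theorem 4.3

In Scenario A, Lemma 6.3 gives
$$A_hg(u)=\frac{\int_0^1K(v)v^{d-1}J_g(u,hv)\,dv}{\int_0^1K(v)v^{d-1}J_1(u,hv)\,dv}.\tag{6.8}$$
For $g\in C^\beta$, this extends to an even $C^\beta$ function of $h$ near zero. Therefore, uniformly on $\mathcal M$,
$$A_hg=g+\sum_{1\le k<\beta/2}h^{2k}L_kg+O(h^\beta\|g\|_{C^\beta}),\tag{6.9}$$
where the $L_k$ are linear operators which annihilate constants.

*Proof of item (i).* With $h=n^{-1/(8+d)}$, one has $yH(y)^2=h^2(1+O(1/n))$. Since $\int L_1f_y\,dQ=0$, (6.9) gives $B_H=O(h^4+h^2/n)$. Also $V_H=O(1/(nh^d))$, and Theorem 4.1 applies.

*Proof of item (ii).* The first step is to show that a partition can imitate a signed combination. Let $\lambda_1,\dots,\lambda_N$ satisfy
$$\sum_s\lambda_s=1,\qquad\sum_{s\ge2}|\lambda_s|\le a/(2b).\tag{6.10}$$
Put $a_s=b|\lambda_s|$ for $s\ge2$ and $a_1=-\sum_{s\ge2}a_s$. Define
$$\pi_s(y)=\lambda_s+a_s/y.$$
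These functions sum to one. For $s\ge2$ they satisfy $0\le\pi_s\le2b|\lambda_s|/a$ on $[a,b]$, so $\pi_1\ge0$ as well.

Divide $[a,b]$ into $n$ equal cells. Cut each cell into $N$ intervals whose relative lengths are the values of $\pi_1,\dots,\pi_N$ at its left endpoint, and let $E_s$ be the union of the $s$th intervals. By (L), uniformly in $x$,
$$r_s(x)=\int_a^b\pi_s(y)\,y\tilde f(y|x)\,dy+O(1/n)=\lambda_sr(x)+a_s+O(1/n).$$
The operator $A_h$ fixes constants and does not increase the supremum norm. Hence, for any bandwidths, (6.1) becomes
$$B_H=\sum_s\lambda_s(A_{h_s}r-r)+O(1/n).\tag{6.11}$$

Now take $t_s=\Lambda^{s-1}$ and the extrapolation weights $\lambda_s=\prod_{l\ne s}t_l/(t_l-t_s)$. Lagrange interpolation at zero gives $\sum_s\lambda_s=1$ and $\sum_s\lambda_st_s^k=0$ for $1\le k<N$. For $s\ge2$, $\lambda_s\to0$ as $\Lambda\to\infty$, so a fixed $\Lambda=\Lambda(a,b,N)$ ensures (6.10).

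With $h_s=h\sqrt{t_s}$, (6.9) and (6.11) give $B_H=O(h^\beta+1/n)$, while $V_H=O(1/(nh^d))$. Take $h=n^{-1/(2\beta+d)}$.

*Proof of item (iii).* Choose distinct points $x_1,\dots,x_N\in\mathcal M$ and a smooth function equal to $\|\cdot-x_j\|^{2j}$ near each $x_j$. Centre it under $\mu$ and multiply it by a small positive constant, to obtain $g$ with $|g|\le1/(b-a)$. Let $Q$ be uniform on $[a,b]$, with mean $\bar y$ and variance $\sigma^2$, and take
$$f_y(x)=1+(y-\bar y)g(x).$$

Consider any profile with at most $N$ values. After adding empty classes, it has $N$ distinct bandwidths. Put $t_s=h_s^2$ and $\lambda_s=\sigma^{-2}\int_{E_s}y(y-\bar y)\,dQ$. Then
$$\sum_s\lambda_s=1,\qquad|\lambda_s|\le CQ(E_s),\qquad B_H=\sigma^2\sum_s\lambda_s(A_{h_s}g-g).$$
Let $M_k=\sum_s\lambda_st_s^k$ and $M=\max_{1\le k\le N}|M_k|$.

*Step 1: $\|B_H\|_\mu\ge cM$.* If $\psi$ is smooth and even, the derivative of $t\mapsto\psi(\sqrt t)$ is $\frac12\int_0^1\psi''(v\sqrt t)\,dv$, which is again a smooth even function of $\sqrt t$. By (6.8), the function $t\mapsto A_{\sqrt t}\,g(x)-g(x)$ thus has derivatives of every order near zero, each bounded uniformly in $x$.

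Interpolate this function at $0,t_1,\dots,t_N$ by a polynomial of degree at most $N$. The constant coefficient is zero. By Newton's formula, the $k$th coefficient is $L_kg(x)+O(\bar h_n^2)$. It follows that
$$B_H(x)=\sigma^2\sum_{k=1}^N\big(L_kg(x)+O(\bar h_n^2)\big)M_k.$$
Since $A_hg(x_j)-g(x_j)\asymp h^{2j}$, the matrix $(L_kg(x_j))_{j,k}$ is triangular with nonzero diagonal. By continuity, for large $n$, one has $\sum_jB_H(z_j)^2\ge cM^2$ whenever each $z_j$ lies in a fixed small neighbourhood of $x_j$. Integration over these neighbourhoods proves the claim.

*Step 2: a lower bound for $M$.* Define $\eta$ by $\eta^{-d}=C_0\int H^{-d}dQ$. For a large constant $C_0$, Markov's inequality gives $\sum_{h_s<\eta}|\lambda_s|\le1/2$. Also $\eta\le1$ and $V_H\asymp1/(n\eta^d)$.

The polynomial $P(t)=\prod_{h_s\ge\eta}(1-t/t_s)$ is bounded by one on $[0,\eta^2]$ and vanishes at the other nodes. Thus $|\sum_s\lambda_sP(t_s)|\le1/2$. Its constant coefficient is one, and the absolute values of its other coefficients sum to at most $2^N\eta^{-2N}$. Therefore $M\ge2^{-N-1}\eta^{2N}$.

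Theorem 4.1 now gives
$$\mathrm{MISE}(H)\ge c\big(\eta^{4N}+1/(n\eta^d)\big)\ge c\,n^{-4N/(4N+d)}.$$

*Proof of item (iv).* Relation (6.11) did not use Scenario A. Take $h_1=2h_n^*$, $h_2=\Lambda h_1$ and $t_s=m_1(h_s)$, with
$$\lambda_1=\frac{t_2}{t_2-t_1},\qquad\lambda_2=-\frac{t_1}{t_2-t_1}.$$
By (6.5), $t_2/t_1\to\Lambda^\kappa$, so (6.10) eventually holds for a large fixed $\Lambda$. Relations (6.4), (6.5) and (6.11) give $B_H=O(\rho_n)$. Finally, $-\log\phi(2h_n^*)\sim2^{-\alpha}\log n$, so $V_H=O(n^{-c})=o(\rho_n^2)$. □

### 6.5 Technical lemmas

#### 6.5.1 Formulation and proof of Lemma 6.1

**Lemma 6.1.** *Under (H.1)–(H.3), $v_H(x)\asymp V_H$ uniformly in $x\in\mathcal C$ and $H$.*

*Proof.* Write $k_h=k_h(x,\cdot)$. By (H.1) and (H.2),
$$k_h(z)\asymp\frac{\mathbb I_{\{\|z-x\|\le h\}}}{\phi(h)},\qquad\int k_h\,d\mu=1,\qquad\|k_h\|_\mu^2\asymp\frac1{\phi(h)}.\tag{6.12}$$
Bounding the variance by the second moment gives $v_H\le CV_H$. Since $f$ is bounded below, writing the variance by means of two independent copies gives
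$$nv_H(x)\ge c\iint\|yk_{H(y)}-y'k_{H(y')}\|_\mu^2\,Q(dy)\,Q(dy').$$
For all $y,y'\in\mathcal Y$ and $h,h'>0$, one has
$$\|yk_h-y'k_{h'}\|_\mu^2\ge c\,(y-y')^2/\phi(h).\tag{6.13}$$
To see this, fix a large constant $C_1$. If $\phi(h')>C_1\phi(h)$, use the triangle inequality, (6.12), and the fact that $|y|,|y'|$ are bounded above and below. Otherwise, $yk_h-y'k_{h'}$ has integral $y-y'$ and vanishes outside a set of measure at most $C\phi(h)$, so the Cauchy–Schwarz inequality applies.

Integrate (6.13) and use $\int(y-y')^2Q(dy')\ge\mathrm{Var}(Y)>0$. □

#### 6.5.2 Formulation and proof of Lemma 6.2

Put $\Gamma(x,z)=1/\{n\phi(\max(\|x-z\|,\underline h_n))\}$. This function is symmetric in $x$ and $z$.

**Lemma 6.2.** *Assume (H.1)–(H.4). Compute the estimate at $x\in\mathcal C$ from $n'\in\{n-1,n\}$ observations, and let $\hat B(x)$ and $\hat v(x)$ be its bias and variance given the design. With high probability:*

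*(i) $w_i(x,h_s)\le C\,\Gamma(x,X_i)$ for all $i,s$, and $\sum_i\Gamma(x,X_i)\le C\log n$;*

*(ii) $\hat B(x)=B_H(x)+o(\sqrt{V_H})$;*

*(iii) $\hat v(x)=v_H(x)+o(V_H)$.*

*Proof.* Let $\delta_n^2=\log n/(n\phi(\underline h_n))$, which tends to zero. Suppose that $\mathbb E|T|\le\theta$ and $|T|\le C\theta/\phi(h)$ for some $h\in I_n$. By Bernstein's inequality, the mean $\bar T$ of $n'$ independent copies satisfies, with high probability,
$$|\bar T-\mathbb ET|\le C\theta\sqrt{\frac{\log n}{n\phi(h)}}\le C\theta\delta_n.\tag{6.14}$$
This bound will be used $O(n)$ times.

*Proof of item (i).* Taking $T=k_{h_s}(x,X)$ gives
$$D_s:=\frac1{n'}\sum_ik_{h_s}(x,X_i)=1+O(\delta_n).$$
Since $w_i(x,h_s)=k_{h_s}(x,X_i)/(n'D_s)$, the first bound follows from (6.12).

Next take $T=n\Gamma(x,X)\le1/\phi(\underline h_n)\le n$. Because $\varphi_x$ is the distribution function of $\|X-x\|$,
$$\mathbb P(T>t)\le\mathbb P\big(\varphi_x(\|X-x\|)\le C/t\big)\le C/t.$$
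So $\mathbb ET\le C\log n$, and (6.14) gives the second bound.

*Proof of item (ii).* The function $r_s$ has Lipschitz constant at most $CQ(E_s)$. Thus (6.14) applies, with $\theta=CQ(E_s)h_s$, to the centred variable
$$T_s=k_{h_s}(x,X)\big(r_s(X)-A_{h_s}r_s(x)\big).$$
By (6.1) and Jensen's inequality,
$$|\hat B(x)-B_H(x)|=\Big|\sum_s\frac{\bar T_s}{D_s}\Big|\le C\bar h_n\sqrt{\log n}\sum_s\frac{Q(E_s)}{\sqrt{n\phi(h_s)}}\le C\bar h_n\sqrt{V_H\log n}.$$
This is $o(\sqrt{V_H})$ by (H.4).

*Proof of item (iii).* Let $T$ and $T'$ be the conditional variance and second moment of $Yk_{H(Y)}(x,X)$ given $X$. Then
$$0\le T\le T'\le CnV_H/\phi(\underline h_n),\qquad\mathbb ET'\le CnV_H.$$
By (6.14), $\bar T/n'=v_H(x)+o(V_H)$ and $\bar T'/n'\le CV_H$. Moreover, uniformly in $i$ and $y$,
$$w_i(x,H(y))=(1+O(\delta_n))\,k_{H(y)}(x,X_i)/n'.$$
The triangle inequality for the seminorm $(\sum_i\mathrm{Var}(\cdot\,|\,\text{design}))^{1/2}$ gives $|\hat v(x)^{1/2}-(\bar T/n')^{1/2}|\le C\delta_n\sqrt{V_H}$. □

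#### 6.5.3 Formulation and proof of Lemma 6.3

The next expansion is of a standard type; see Coifman and Lafon (2006). Let $p_0$ be $p$ multiplied by the area of the unit sphere of $\mathbb R^d$, and let $L$ be as in (6.3).

**Lemma 6.3.** *There is $h_0>0$ with the following property. For $g\in C^\beta(\mathcal M)$, $\beta\ge2$, there is a function $J_g$ on $\mathcal M\times[-h_0,h_0]$, even in its second argument and of $C^\beta$ norm at most $C_\beta\|g\|_{C^\beta}$, such that*
$$\mathbb E\big[\chi(\|U-u\|)g(U)\big]=\int_0^{h_0}\chi(s)s^{d-1}J_g(u,s)\,ds$$
*for every bounded measurable $\chi$ supported in $[0,h_0]$. As $s\to0$,*
$$J_1(u,s)=p_0(u)+O(s^2),\qquad J_g(u,s)-g(u)J_1(u,s)=p_0(u)s^2\big(Lg(u)+o(1)\big).$$
*The $o(1)$ term is uniform in $u$ and over compact subsets of $C^2$. It is $O(s^2)$ when $g\in C^4$.*

*Proof.* By compactness, the points of $\mathcal M$ within a small ambient distance $h_0$ of $u$ lie in a normal neighbourhood of $u$. Let $\omega$ be a unit tangent vector at $u$. The velocity and acceleration of a geodesic are orthogonal, so
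$$\|\exp_u(t\omega)-u\|^2=t^2(1+O(t^2)),$$
with a smooth second factor. Hence $s=\mathrm{sign}(t)\|\exp_u(t\omega)-u\|$ is a smooth change of variable, with $t=s+O(s^3)$. Polar integration gives the stated formula, with
$$J_g(u,s)=\int(gp)(\exp_u(t\omega))\,j(u,s,\omega)\,d\omega$$
and a smooth Jacobian factor $j=1+O(s^2)$. Both $t\omega$ and $j$ are invariant under $(s,\omega)\mapsto(-s,-\omega)$, so $J_g$ is even in $s$.

By Taylor's formula, the spherical mean of $(g-g(u))p$ at radius $s$ is
$$\frac{s^2}{2d}\big(p\Delta g+2\langle\nabla p,\nabla g\rangle\big)(u)+o(s^2)=s^2p(u)Lg(u)+o(s^2).$$
The corrections due to $t-s$ and $j-1$ are $O(s^3)$. For $g\in C^4$, evenness improves the total remainder to $O(s^4)$. □

## 7 PROOFS OF RESULTS OF SECTION 5

### 7.1 Proof of Theorem 5.1

The first statement follows from Lemma 7.1, Theorem 4.1, a union bound over $\Theta_n$, and the Borel–Cantelli lemma. The second follows from the first, because $\hat H_n$ minimizes $\mathrm{CV}(H)-\hat\sigma_\epsilon^2$. □

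### 7.2 Proof of Theorem 5.2

By (H.8) and Theorem 4.2(ii), $\limsup\rho_n^{-1}\min_{\Theta_n}\mathrm{MISE}\le C/\Lambda$ for every $\Lambda\ge2$. Theorem 5.1 then gives $\mathrm{MISE}(\hat H_n)=o(\rho_n)$ almost surely. Fix an outcome for which this holds. Items (i) and (ii) follow from Theorem 4.2(i) and (iii), applied to the resulting sequence of profiles.

*Proof of item (iii).* Put $g_n=\hat H_n^\kappa/\int\hat H_n^\kappa dQ$ and $g(y)=1/(y\,\mathbb E(1/Y))$. On a finite set, weak convergence is pointwise convergence, which settles the first case.

In the monotone case, apply Helly's theorem. Every subsequence has a further subsequence which is monotone in one direction, say nonincreasing, and converges pointwise to some $g_\infty$ with values in $[0,\infty]$. With $a=\min\mathcal Y$, one has $g_n(y)\,Q([a,y])\le1$. So the $g_n$ are uniformly bounded away from the point $a$, and on all of $\mathcal Y$ if $a$ is an atom. Dominated convergence and item (ii) give $g_\infty=g$ almost everywhere for $Q$. Scheffé's lemma yields convergence in $L^1(Q)$. The nondecreasing case is symmetric.

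*Proof of item (iv).* Suppose that the number of intervals is bounded along a subsequence. Pass to a further subsequence on which the cut points converge. There is then an open interval $J$ with $Q(J)>0$ on which each $g_n$ is eventually constant. Testing (4.1) against continuous functions supported in $J$ shows that $1/y$ is constant $Q$-almost everywhere on $J$. This is impossible when $Q$ has no atoms. □

### 7.3 Formulation and proof of Lemma 7.1

The following standard consequence of the convex distance inequality (Talagrand 1995, Theorem 4.1.1) will be used. Let $\Phi$ be a function of $n$ independent variables. Suppose that for each $\mathbf y$ there are $a_i(\mathbf y)\ge0$, with $\sum_ia_i(\mathbf y)^2\le L_0^2$, such that
$$\Phi(\mathbf y)-\Phi(\mathbf y')\le\sum_ia_i(\mathbf y)\,\mathbb I_{\{y_i\ne y_i'\}}\qquad\text{for all }\mathbf y'.\tag{7.1}$$
Then $\mathbb P(|\Phi-\mathrm{med}\,\Phi|\ge t)\le4\exp(-t^2/(4L_0^2))$. Integrating this bound gives $|(\mathbb E\Phi^2)^{1/2}-\mathrm{med}\,\Phi|\le4L_0$ when $\Phi\ge0$.

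**Lemma 7.1.** *Under (H.1)–(H.4), $\mathrm{CV}(H)-\hat\sigma_\epsilon^2=(1+o(1))R_H$ with high probability.*

*Proof.* Let $e_j=\hat r_H^{(-j)}(X_j)-r(X_j)$, and let $|\cdot|$ be the Euclidean norm. Then
$$n(\mathrm{CV}(H)-\hat\sigma_\epsilon^2)=|e|^2-2\langle\epsilon,e\rangle.\tag{7.2}$$

*Step 1: the design.* Apply Lemma 6.2 at each $X_j$, conditionally on $X_j$, to the other observations. Since $B_H^2+v_H$ is nonnegative and bounded, Bernstein's inequality also gives, with high probability,
$$\Big|\frac1n\sum_j(B_H^2+v_H)(X_j)-R_H\Big|\le C\Big(\sqrt{\frac{R_H\log n}{n}}+\frac{\log n}n\Big).$$
Now $nR_H\ge c/\phi(\bar h_n)$. By (H.4) and (6.6), the quantity $S^2=\mathbb E(|e|^2\,|\,X_1,\dots,X_n)$ therefore satisfies, with high probability,
$$S^2=(1+o(1))\,nR_H,\qquad\log^3n=o(S^2).\tag{7.3}$$

Let $\boldsymbol\Gamma$ be the matrix with entries $\Gamma(X_j,X_i)$ off the diagonal and zeros on it. It is symmetric and nonnegative. By Lemma 6.2(i), its row sums, and hence its operator norm, are at most $C\log n$ with high probability. From now on, condition on a design with all these properties.

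*Step 2: the norm of $e$.* One can write
$$e_j=\hat B_j+\sum_{i\ne j}\xi_{ji}(Y_i),$$
where $\hat B_j$ is deterministic, each $\xi_{ji}(Y_i)$ is centred, and $|\xi_{ji}|\le C\boldsymbol\Gamma_{ji}$. Split $e=e^<+e^>$, where
$$e_j^<=\hat B_j+\sum_{i<j}\xi_{ji}(Y_i),\qquad e_j^>=\sum_{i>j}\xi_{ji}(Y_i).$$
By independence, $\mathbb E|e^<|^2+\mathbb E|e^>|^2=S^2$.

Let $\Phi$ be the norm of any one of these three vectors. At a response vector $\mathbf y$, let $u$ be a unit vector pointing in its direction. Then (7.1) holds with $a_i(\mathbf y)=C\sum_j|u_j|\boldsymbol\Gamma_{ji}$, and hence with $L_0=C\log n$. By Talagrand's inequality and (7.3), with high probability,
$$|e|=S+O(\log^{3/2}n)=(1+o(1))S,\qquad|e^<|\le2S,\qquad|e^>|\le2S.$$

*Step 3: the cross term.* The variable $e_j^<$ depends only on $Y_1,\dots,Y_{j-1}$, and the $\epsilon_j$ are bounded and centred. Successive applications of Hoeffding's lemma give, for every real $z$,
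$$\mathbb E\exp\big(z\langle\epsilon,e^<\rangle-Cz^2|e^<|^2\big)\le1.$$
Take $z=\pm\sqrt{\log n}/S$. Markov's inequality and Step 2 give $|\langle\epsilon,e^<\rangle|\le CS\sqrt{\log n}$ with high probability. Revealing the responses in the reverse order gives the same bound for $e^>$.

Thus $\langle\epsilon,e\rangle=o(S^2)$, and the lemma follows from (7.2) and (7.3). □

## REFERENCES

Abramson, I. S. (1982), "On bandwidth variation in kernel estimates—a square root law," *Annals of Statistics*, 10, 1217–1223.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987), *Regular Variation*, Cambridge: Cambridge University Press.

Birke, M., and Greger, T. (2025), "Bias reduction for nonparametric estimators applied to functional data analysis," arXiv:2511.16389.

Cheng, M.-Y., and Hall, P. (2002), "Error-dependent smoothing rules in local linear regression," *Statistica Sinica*, 12, 429–447.

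Coifman, R. R., and Lafon, S. (2006), "Diffusion maps," *Applied and Computational Harmonic Analysis*, 21, 5–30.

Ferraty, F., Martínez-Calvo, A., and Vieu, P. (n.d.), "Theoretical advances for cross-validation procedures in structural analysis of functional data," technical report.

Hall, P. (1990), "On the bias of variable bandwidth curve estimators," *Biometrika*, 77, 529–535.

Hall, P., and Kang, K.-H. (2005), "Bandwidth choice for nonparametric classification," *Annals of Statistics*, 33, 284–306.

Härdle, W., and Marron, J. S. (1985), "Optimal bandwidth selection in nonparametric regression function estimation," *Annals of Statistics*, 13, 1465–1481.

Nakarmi, J., Sang, H., and Ge, L. (2021), "Variable bandwidth kernel regression estimation," *ESAIM: Probability and Statistics*, 25, 55–86.

Prékopa, A. (1973), "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, 34, 335–343.

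Schucany, W. R., and Sommers, J. P. (1977), "Improvement of kernel type density estimators," *Journal of the American Statistical Association*, 72, 420–423.

Talagrand, M. (1995), "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, 81, 73–205.
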